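# Existence of Equilibria and Termination of Handovers in Uplink MIMO Networks with Interference Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an uplink heterogeneous network, interference prices allow each user to choose its own precoder and base station (BS). We ask for which utility functions the resulting game of Hong and Luo has a pure Nash equilibrium (NE) in every network. We give the exact answer among smooth, increasing and concave utilities. With single-antenna users, every such utility qualifies. With up to $T\ge2$ antennas per user, a utility of the rate $x$ qualifies if and only if it is a convex function of $1/(e^{x/(T-1)}-1)$. For $\alpha$-fair utilities this means $\alpha\le2$, so the boundary is the harmonic mean. For every $\alpha>2$ an open set of channels has no NE, and for rational $\alpha>2$ and weighted users it is NP-hard to decide existence. We then study the best-response algorithm. Suppose that $0<\alpha\le2$, that users update in random order, and that each BS has at least as many antennas as each user. For almost every channel, we prove that only finitely many handovers occur, with probability one. In contrast, we construct a weighted sum rate network and a periodic update order for which handovers never stop and no limit point is a NE.

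## I. Introduction

Consider a cellular uplink in which every user is within reach of several BSs and all users share one frequency band. A multi-antenna user must decide where to connect and how to precode. These decisions are tied together, because the best precoder for one BS may be very different from the best precoder for another. A handover therefore makes the interference in the network jump. If the users are coordinated by marginal prices, which describe only small changes of interference, it is not clear that they can settle on an association.

Interference pricing is well understood when the association is fixed. It was analyzed for power control in [2]. Reference [3] proves monotone convergence for single-antenna links whose utilities are convex in the interference power, and [4] treats the MIMO weighted sum rate. Algorithms for more general MIMO utilities are given in [5], [6], under a convexity condition on the utility as a function of the minimum mean square error (MMSE) matrix. Reference [7] handles general smooth utilities over convex strategy sets. In this setting the existence of an equilibrium is not an issue, since stationary points of the sum utility are equilibria of the priced game.

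Uplink BS selection was first combined with power control in [8], [9], and the max-min problem for single-antenna users is solved in [10]. Games of BS selection in multicarrier networks are studied in [11], [12]. The closest work to ours is that of Hong and Luo [1], who introduced the priced MIMO game with BS selection. They show that a NE exists if $f(-\log|\mathbf X|)$ is strictly convex in $\mathbf X$, where $f$ is the utility. For $T\times T$ matrices, taking $\mathbf X=t\mathbf I$ shows that this assumption requires $-Tf''\le f'$. It therefore fails at low rates for every $\alpha$-fair utility with $\alpha>0$, including the proportional fair utility used in the simulations of [1]. To our knowledge, it has not been asked which utilities actually guarantee an equilibrium.

In this paper we answer that question and examine whether the handovers stop. Our contributions are the following.

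1. We characterize the smooth, increasing and concave utilities that guarantee a NE when users have at most $T$ antennas (Theorem 1). The condition involves $T-1$ streams, whereas the potential inequality of [1] requires the corresponding condition for $T$ streams. The difference comes from a comparison between best responses at two BSs.

2. For $\alpha$-fair utilities and $T\ge2$, the threshold is $\alpha=2$. Above it, nonexistence persists under small changes of all channels. With weighted users and rational $\alpha>2$, it is NP-hard to decide existence (Theorem 2).

3. For $0<\alpha\le2$, tall channel matrices and a random update order, we prove that handovers almost surely terminate for almost every channel (Theorem 3). Termination is asserted in [1] as a consequence of convergence, but it needs a separate argument. We give a weighted sum rate example with a periodic order in which both termination and the limit point claim of [1, Theorem 4] fail (Proposition 1).

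Section II describes the game. Section III treats existence, and Section IV treats termination. Section V contains the example, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* We write $\mathrm{Tr}$, $|\cdot|$, $(\cdot)^H$ and $\|\cdot\|$ for the trace, determinant, conjugate transpose and spectral norm of a matrix. The relations $\succeq$ and $\succ$ refer to the semidefinite order. Logarithms are natural, and a gain is always a power gain.

## II. System Model and Problem Formulation

There are $N$ users and $Q$ BSs. User $n$ has $T_n$ antennas, BS $q$ has $M_q$ antennas, and the channel between them is $\mathbf H_{q,n}\in\mathbb C^{M_q\times T_n}$. Every user has at least one nonzero channel. The noise covariances are normalized to $\mathbf I$. In our constructions all unspecified channel entries are zero. Antennas that receive only noise can be added to meet the assumption $T_n\le M_q$ of [1].

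A strategy of user $n$ consists of a BS $a_n$ and a covariance $\mathbf S_n\succeq0$ with $\mathrm{Tr}\,\mathbf S_n\le\bar p_n$, where $\bar p_n>0$. A state $\mathbf J=(\mathbf S,\mathbf a)$ lists all strategies. Define
$$\mathbf C_{q,n}=\mathbf I+\sum_{m\ne n}\mathbf H_{q,m}\mathbf S_m\mathbf H_{q,m}^H,\qquad \mathbf G_q=\mathbf I+\sum_{m}\mathbf H_{q,m}\mathbf S_m\mathbf H_{q,m}^H .$$
If user $n$ transmits to BS $q$ with covariance $\mathbf X$, its rate is
$$r_{q,n}(\mathbf X)=\log\left|\mathbf I+\mathbf C_{q,n}^{-1}\mathbf H_{q,n}\mathbf X\mathbf H_{q,n}^H\right|.$$
Its current rate is $R_n=r_{a_n,n}(\mathbf S_n)$, and the system utility is $F(\mathbf J)=\sum_nf_n(R_n)$.

Throughout, a *utility* is a $C^\infty$ function $f$ on $(0,\infty)$ with $f'>0$ and $f''\le0$. We set $f(0)=\lim_{x\downarrow0}f(x)$, which may be $-\infty$. The weighted $\alpha$-fair utilities have $f_n'(x)=w_nx^{-\alpha}$, with $w_n>0$ and $\alpha\ge0$. The values $\alpha=0,1,2$ correspond to the sum rate, proportional fairness and the harmonic mean.

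The price charged to user $n$ on behalf of user $m\ne n$ is minus the gradient of $f_m(R_m)$ with respect to $\mathbf S_n$:
$$\mathbf P_{m,n}=f_m'(R_m)\,\mathbf H_{a_m,n}^H\left(\mathbf C_{a_m,m}^{-1}-\mathbf G_{a_m}^{-1}\right)\mathbf H_{a_m,n}\succeq0. \tag{1}$$
It is zero if $R_m=0$. With $\boldsymbol\Pi_n=\sum_{m\ne n}\mathbf P_{m,n}$, the payoff to user $n$ of a strategy $(\mathbf X,q)$ is
$$U_n(\mathbf X,q;\mathbf J)=f_n(r_{q,n}(\mathbf X))-\mathrm{Tr}(\boldsymbol\Pi_n\mathbf X).$$
This payoff is concave in $\mathbf X$. A state is a NE if each user's strategy maximizes its payoff. This is the game $\mathcal G^J$ of [1]. There the BSs are also players, whose unique best responses are given by (1), and we have substituted these responses.

We record three elementary facts. First, $\mathbf C_{a_m,m}\succeq\mathbf I$ and $1-e^{-x}\le x$ give
$$\|\mathbf P_{m,n}\|\le\|\mathbf H_{a_m,n}\|^2R_mf_m'(R_m). \tag{2}$$
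If $f_m(0)$ is finite, then $xf_m'(x)\le f_m(x)-f_m(0)\to0$ as $x\to0$. Hence the prices are continuous wherever $F$ is finite.

Second, as observed in [1], a user who changes its BS but keeps its covariance changes neither the other users' rates nor its own price.

Third, let $F(\mathbf J)$ be finite, and let $\mathbf J'$ result from user $n$ moving to $(\mathbf S_n',q')$. Put $\boldsymbol\Delta=\mathbf S_n'-\mathbf S_n$. For $m\ne n$, let $\phi_m(\theta)$ be the utility of user $m$ when user $n$ has covariance $\mathbf S_n+\theta\boldsymbol\Delta$. Since $\phi_m'(0)=-\mathrm{Tr}(\mathbf P_{m,n}\boldsymbol\Delta)$, we have
$$F(\mathbf J')-F(\mathbf J)=U_n(\mathbf S_n',q';\mathbf J)-U_n(\mathbf S_n,a_n;\mathbf J)+\sum_{m\ne n}\big[\phi_m(1)-\phi_m(0)-\phi_m'(0)\big]. \tag{3}$$
The potential inequality of [1] states that the last sum is nonnegative.

## III. Existence of Nash Equilibria

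### A. The Characterization

For an integer $d\ge1$, consider the condition
$$f'(x)+d\tanh\!\Big(\frac{x}{2d}\Big)f''(x)\ge0\qquad\text{for all }x>0. \tag{C$_d$}$$
By convention, every utility satisfies (C$_0$).

To interpret the condition, let $z(x)=1/(e^{x/d}-1)$. This is the inverse of the signal to interference plus noise ratio of $d$ equal streams with total rate $x$. Since $z''/z'=-\frac1d\coth\frac{x}{2d}$, condition (C$_d$) holds exactly when $f$ is a convex function of $z$. For $d=1$ it is the convexity condition of [3].

**Theorem 1.** *Let $T\ge1$ and let $f$ be a utility. Consider all networks with $T_n\le T$ and $f_n=w_nf$, $w_n>0$. The following are equivalent.*

*(a) The function $f$ satisfies (C$_{T-1}$).*

*(b) In every such network, every global maximizer of $F$ is a NE.*

*(c) Every such network has a NE.*

*The conclusion of (b) also holds when the users have different utilities, each satisfying (C$_{T-1}$). If (a) fails, some network with two users, three BSs and unit weights has no NE.*

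We have $d\tanh(x/2d)<x/2$, and the ratio of the two sides tends to one as $x\to0$. Thus, for every $d\ge1$, the $\alpha$-fair utility satisfies (C$_d$) strictly when $\alpha\le2$ and violates it when $\alpha>2$.

**Corollary 1.** *For $T\ge2$, the weighted $\alpha$-fair game has a NE in every network with $T_n\le T$ if and only if $\alpha\le2$. With single-antenna users it has a NE for every $\alpha\ge0$.*

For other utilities the exact number of antennas matters. For an integer $k\ge1$, the function $f(x)=-e^{-x/k}$ satisfies (C$_d$) if and only if $d\le k$. It guarantees a NE with $k+1$ antennas per user, but not with $k+2$.

### B. Sufficiency

It is well known that the rate is convex in the interference covariance [13]. We need a sharp quantitative form of this fact, which is proved in Appendix A.

**Lemma 1.** *Let $\mathbf C\succ0$ and $\mathbf A\succeq0$. Let $\mathbf D$ be Hermitian, with at most $d$ positive and at most $d$ negative eigenvalues, where $d\ge1$. Put $\rho(\theta)=\log|\mathbf C+\theta\mathbf D+\mathbf A|-\log|\mathbf C+\theta\mathbf D|$. Then*
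$$\rho'(0)^2\le d\tanh\!\Big(\frac{\rho(0)}{2d}\Big)\rho''(0).$$
*Moreover, $\rho''(0)\ge0$, with equality only if $\mathbf D\mathbf C^{-1}\mathbf A=\mathbf 0$.*

Suppose that $\boldsymbol\Delta$ in (3) has at most $d$ eigenvalues of each sign. Then so does $\mathbf D=\mathbf H_{a_m,n}\boldsymbol\Delta\mathbf H_{a_m,n}^H$. Let $\rho(\theta)$ be the rate of user $m$ along the segment. If $R_m=0$, then $\phi_m$ is constant. Otherwise, Lemma 1 applied at each $\theta$ gives
$$\phi_m''=f_m'(\rho)\rho''+f_m''(\rho)\rho'^2\ge\Big[f_m'(\rho)+d\tanh\!\Big(\frac{\rho}{2d}\Big)f_m''(\rho)\Big]\rho''. \tag{4}$$
Hence $\phi_m$ is convex under (C$_d$).

Condition (C$_{T-1}$) therefore controls every move except those with $\boldsymbol\Delta\succ0$ or $\boldsymbol\Delta\prec0$. For these two cases we compare the BSs directly. In the rest of this subsection we fix a state and a user $n$, and drop both from the notation.

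**Lemma 2.** *Let $\mathbf X$ maximize $U(\cdot,q)$ and let $\mathbf Y$ maximize $U(\cdot,k)$. If $\mathbf Y\succ\mathbf X$ and $r_k(\mathbf Y)\ge r_q(\mathbf X)$, then $r_k(\mathbf X)\ge r_q(\mathbf X)$.*

*Proof.* We may assume $r_q(\mathbf X)>0$. The gradient of $r_q$ is
$$\mathbf K_q(\mathbf X)=\mathbf H_q^H(\mathbf C_q+\mathbf H_q\mathbf X\mathbf H_q^H)^{-1}\mathbf H_q,$$
which is nonincreasing in the semidefinite order.

Since $\mathrm{Tr}\,\mathbf X<\mathrm{Tr}\,\mathbf Y\le\bar p$, the matrix $\mathbf X+\theta\mathbf X^{1/2}\mathbf Z\mathbf X^{1/2}$ is feasible for each Hermitian $\mathbf Z$ and small $|\theta|$. The optimality of $\mathbf X$ gives
$$f'(r_q(\mathbf X))\,\mathbf X^{1/2}\mathbf K_q(\mathbf X)\mathbf X^{1/2}=\mathbf X^{1/2}\boldsymbol\Pi\mathbf X^{1/2}. \tag{5}$$
Since $\mathbf Y\succ0$, the matrix $\mathbf Y-\theta\mathbf Z$ is feasible for each $\mathbf Z\succeq0$ and small $\theta>0$. The optimality of $\mathbf Y$ gives $f'(r_k(\mathbf Y))\mathbf K_k(\mathbf Y)\succeq\boldsymbol\Pi$. As $f'$ is nonincreasing and $\boldsymbol\Pi\succeq0$,
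$$\mathbf K_k(\mathbf X)\succeq\mathbf K_k(\mathbf Y)\succeq\frac{\boldsymbol\Pi}{f'(r_k(\mathbf Y))}\succeq\frac{\boldsymbol\Pi}{f'(r_q(\mathbf X))}.$$
Together with (5), this yields $\mathbf X^{1/2}\mathbf K_k(\mathbf X)\mathbf X^{1/2}\succeq\mathbf X^{1/2}\mathbf K_q(\mathbf X)\mathbf X^{1/2}$. The claim follows from the MMSE identity $r_j(\mathbf X)=-\log|\mathbf I-\mathbf X^{1/2}\mathbf K_j(\mathbf X)\mathbf X^{1/2}|$, used for $j=k$ and $j=q$. ∎

*Proof of (a)⇒(b)⇒(c).* The function $F$ is upper semicontinuous on a compact set, and it is finite at some state. It therefore has a finite maximum, and (b) implies (c).

Assume that every $f_m$ satisfies (C$_{T-1}$). Let $\mathbf J$ maximize $F$, and let $(\mathbf S,q)$ be the strategy of user $n$.

We first show that $\mathbf S$ maximizes $U(\cdot,q)$. By concavity of $f(r_q(\cdot))$, replacing $\mathbf S$ with $\mathbf S+\theta(\mathbf X-\mathbf S)$ changes $F$ by at least $\theta[U(\mathbf X,q)-U(\mathbf S,q)]+o(\theta)$. The bracket therefore cannot be positive.

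Now suppose that a best response $(\mathbf S',q')$ has $U(\mathbf S',q')>U(\mathbf S,q)$. Put $\boldsymbol\Delta=\mathbf S'-\mathbf S$. Moving to $q'$ with the same covariance affects no other user, so the optimality of $\mathbf J$ gives
$$r_{q'}(\mathbf S)\le r_q(\mathbf S). \tag{6}$$

**Case 1)** $\boldsymbol\Delta$ is neither positive definite nor negative definite. It then has at most $T-1$ eigenvalues of each sign. By (4) all $\phi_m$ are convex (for $T=1$ they are constant). Equation (3) shows that the move increases $F$, a contradiction.

**Case 2)** $\boldsymbol\Delta\succ0$. The new strategy pays at least as much as the old one, so $r_{q'}(\mathbf S')>r_q(\mathbf S)$. Lemma 2 gives equality in (6). The state in which user $n$ plays $(\mathbf S,q')$ is thus another global maximizer, with the same price $\boldsymbol\Pi$. By the first step, $\mathbf S$ maximizes $U(\cdot,q')$. Hence $U(\mathbf S',q')\le U(\mathbf S,q')=U(\mathbf S,q)$, a contradiction.

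**Case 3)** $\boldsymbol\Delta\prec0$. By (6), $r_{q'}(\mathbf S')\le r_{q'}(\mathbf S)\le r_q(\mathbf S)$. Lemma 2, with $\mathbf X=\mathbf S'$ and $\mathbf Y=\mathbf S$, gives $r_q(\mathbf S')\ge r_{q'}(\mathbf S')$. Hence $U(\mathbf S',q)\ge U(\mathbf S',q')>U(\mathbf S,q)$, contrary to the first step. ∎

### C. Necessity

For $\gamma>0$ and $d\ge1$, define
$$v(y)=f\Big(d\log\Big(1+\frac{\gamma}{1+y}\Big)\Big).$$
This is the utility of $d$ equal streams under white interference of level $y$. With $x_0=d\log(1+\gamma)$, direct differentiation gives
$$v''(0)=d\Big(1-\frac1{(1+\gamma)^2}\Big)\Big[f'(x_0)+d\tanh\!\Big(\frac{x_0}{2d}\Big)f''(x_0)\Big]. \tag{7}$$
If $v''(0)<0$, interference is cheaper while it is absent than while it is present. We use this to make a user prefer whichever BS it is not using.

*Proof of (c)⇒(a).* Suppose that (C$_d$) fails at $x_0$, where $d=T-1\ge1$. Choose $\gamma$ so that $x_0=d\log(1+\gamma)$. User 1 has antennas $0,1,\dots,d$, and user 2 has $d$ antennas. Both have power budget $d$ and weight one. For a small $\epsilon>0$, there are three BSs.

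- BS $A$ hears only antenna $0$ of user 1.
- BS $B$ hears only antennas $1,\dots,d$ of user 1, through $\mathbf I_d$.
- BS $C$ hears these same $d$ antennas through $\sqrt\epsilon\,\mathbf I_d$, and user 2 through $\sqrt\gamma\,\mathbf I_d$.

Put $\pi_0=-\epsilon v'(0)$ and $\pi_1=-\epsilon v'(\epsilon)$. Then $\pi_1-\pi_0=|v''(0)|\epsilon^2+O(\epsilon^3)$. The largest rate of user 1 at $B$ is $R_B=d\log2$. We choose the gain at $A$ so that the largest rate $R_A$ there satisfies
$$f(R_A)=f(R_B)-\tfrac12(\pi_0+\pi_1). \tag{8}$$

Assume that a NE exists. Antenna $0$ is never charged, so user 1 has payoff at least $f(R_A)$. Its rate at $C$ is at most $\epsilon d$, so it is not at $C$. User 2 therefore pays nothing and water-fills at $C$.

Let $\mathbf X$ be the block of $\mathbf S_1$ on antennas $1,\dots,d$, and put $\mathbf Y=\epsilon\mathbf X$. For small $\epsilon$, water-filling gives
$$\mathbf S_2=\mathbf I+\gamma^{-1}\big((\mathrm{Tr}\,\mathbf Y/d)\mathbf I-\mathbf Y\big).$$
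By (1), the price on the block $\mathbf X$ is $\epsilon\boldsymbol\Psi(\epsilon\mathbf X)$. Here $\boldsymbol\Psi$ is smooth near $\mathbf 0$, does not depend on $\epsilon$, and satisfies $\boldsymbol\Psi(y\mathbf I)=-v'(y)\mathbf I/d$.

If user 1 is at $A$, it puts all its power on antenna $0$, so $\mathbf X=\mathbf 0$. Moving to $B$ with block $\mathbf I$ yields the payoff $f(R_B)-\pi_0>f(R_A)$. This contradicts the NE property.

If user 1 is at $B$, its rate is at least $R_A=R_B-O(\epsilon)$. The matrix $\mathbf I$ is the unique maximizer of $\log|\mathbf I+\mathbf X|$ subject to $\mathrm{Tr}\,\mathbf X\le d$. Hence $\mathbf X=\mathbf I+o(1)$ as $\epsilon\to0$, and the price on the block is $(\pi_1/d)\mathbf I+o(\epsilon^2)$. With $s=\mathrm{Tr}\,\mathbf X/d\le1$, the payoff is at most
$$f(d\log(1+s))-\pi_1s+o(\epsilon^2)\le f(R_B)-\pi_1+o(\epsilon^2)<f(R_A).$$
The first inequality holds because $f(d\log(1+s))-\pi_1s$ is increasing on $(0,1]$ for small $\epsilon$. The second follows from (8). This is again a contradiction. ∎

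We remark that the last sum in (3) is nonnegative for all moves in all networks with $T_n\le T$ exactly when (C$_T$) holds. Sufficiency follows from (4). Necessity follows from (7) with $d=T$, $\boldsymbol\Delta=\mathbf I_T$ and a weak cross channel. The potential inequality alone thus cannot give Theorem 1.

### D. Beyond the Harmonic Mean

Equation (8) tunes a gain, but the failure is not confined to exceptional channels. It is also hard to detect.

**Theorem 2.** *Fix $\alpha>2$ and consider $\alpha$-fair users with at most two antennas.*

*(a) With two users, three BSs and unit weights, there is a nonempty open set of channels with no NE. On this set, there is a nonempty open set of initial states from which user 1 changes its BS at each of its best responses, in any update order.*

*(b) If $\alpha$ is rational, it is NP-hard to decide whether a network with given channels and weights has a NE.*

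The proof is in Appendix B.

## IV. Termination of Handovers

We now consider the algorithm of [1]. It starts from a state $\mathbf J^0$ with finite $F$. At step $t$, one user $n_t$ replaces its strategy by a maximizer of $U_{n_t}(\cdot,\cdot;\mathbf J^t)$, and the BSs recompute the prices. The step is a *handover* if the user's BS changes.

The order of the users is left open in [1]. We call it *random* if, for some $\delta>0$, each user is chosen at each step with probability at least $\delta$, given the past.

**Theorem 3.** *Fix the numbers of users and BSs, the power budgets, and antenna numbers with $T_n\le T$ and $T_n\le M_q$ for all $n,q$. Let every $f_n$ satisfy (C$_T$) with strict inequality. Outside a Lebesgue null set of channels, the following hold with probability one for every initial state with finite $F$ and every random order.*

*(a) Every limit point of $\{\mathbf J^t\}$ is a NE.*

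*(b) For each $\eta>0$, only finitely many handovers give the moving user a rate of at least $\eta$.*

*(c) If $f_n'(x)\to\infty$ as $x\downarrow0$ for every $n$, the total number of handovers is finite.*

All three conclusions apply to weighted $\alpha$-fair utilities with $0<\alpha\le2$. For the weighted sum rate we obtain (a) and (b). By Theorem 2(a), the upper limit $\alpha=2$ cannot be raised when $T\ge2$.

The proof is in Appendix C. Its main step is to show that infinitely many handovers at rates of at least $\eta$ produce two equilibria with equal system utility. The two utilities respond differently to the gain of one link. Sard's theorem then confines such a tie to a null set of channels, without requiring the equilibria to be isolated.

## V. An Example of Perpetual Handovers

The next example shows that monotone convergence of $F$ is not enough for termination. Its utility satisfies the assumptions of [1].

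**Proposition 1.** *There is a weighted sum rate network with five single-antenna users and six single-antenna BSs, an initial state, and an order of period six that includes every user, with the following properties. Every best response along the trajectory is unique. Two handovers occur in each period. No limit point is a NE.*

*Proof.* The users are $d_1,d_2$ (weight $7$, budget $3/2$), $e_1,e_2$ (weight $40$, budget $1$), and $u$ (weight $1$, budget $1$). For $i=1,2$ there are three BSs.

- BS $D_i$ hears $d_i$ with gain $20$.
- BS $E_i$ hears $e_i$ and $d_i$, each with gain $1$.
- BS $X_i$ hears $u$ and $d_i$, each with gain $1$.

Consider states in which $d_i$ is at $D_i$ with power $p_i\in(1,3/2]$, user $e_i$ is at $E_i$ with full power, and $u$ is at $X_1$ or $X_2$ with full power.

Users $e_i$ and $u$ pay nothing. Thus $e_i$ keeps its strategy, and $u$ selects the $X_i$ with the smaller $p_i$. User $d_i$ always prefers $D_i$. When $u$ is not at $X_i$, its price is $40/((1+p_i)(2+p_i))$. Its new power is then $g(p_i)$, where
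$$g(p)=\frac{7(1+p)(2+p)}{40}-\frac1{20}=p+\frac{(7p-12)(p-1)}{40}.$$
The function $g$ is increasing, and $1<g(p)<p$ on $(1,3/2]$. Its iterates converge to $1$.

Start with $g(p_1)<p_2<p_1$ and with $u$ at $X_2$. Repeat the order $e_1,e_2,d_1,u,d_2,u$. User $d_1$ lowers its power to $g(p_1)<p_2$, so $u$ moves to $X_1$. User $d_2$ then lowers its power to $g(p_2)<g(p_1)$, so $u$ returns to $X_2$. As $g$ is increasing, the starting inequalities hold again.

The two limit points have $p_1=p_2=1$, with $u$ at $X_1$ or at $X_2$. When $u$ is at $X_i$, user $d_i$ has marginal utility $40/6$ and faces the price $41/6$. It gains by lowering its power, so neither limit point is a NE. ∎

In this example each $d_i$ updates only while $u$ is away from $X_i$. The optimality conditions of the two users are then met at different limit points. The last step of the proof of [1, Theorem 4] assumes that they are met at the same one.

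## VI. Conclusion

We have determined the smooth concave utilities for which interference prices always support a stable choice of precoders and BSs. For multi-antenna users with $\alpha$-fair utilities, the boundary is the harmonic mean. For $0<\alpha\le2$ and almost all tall channels, random best responses also stop changing the association. Two questions remain open. We have not settled termination for the strict round-robin order, since one user in Proposition 1 moves twice per period. For the sum rate, we have not excluded infinitely many handovers at rates tending to zero.

## Appendix A: Proof of Lemma 1

Congruence by $\mathbf C^{-1/2}$ preserves $\rho$ and the inertia of $\mathbf D$, so we may assume $\mathbf C=\mathbf I$. Put $\mathbf E=(\mathbf I+\mathbf A)^{-1}$. Its eigenvalues $e_i$ lie in $(0,1]$, and $|\mathbf E|=e^{-\rho(0)}$. We have
$$\rho'(0)=-\mathrm{Tr}[\mathbf D(\mathbf I-\mathbf E)],\qquad \rho''(0)=B(\mathbf D):=\mathrm{Tr}\,\mathbf D^2-\mathrm{Tr}(\mathbf D\mathbf E\mathbf D\mathbf E).$$
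In an eigenbasis of $\mathbf E$, we have $B(\mathbf D)=\sum_{i,j}(1-e_ie_j)|D_{ij}|^2\ge0$. Equality forces $D_{ij}=0$ whenever $e_j<1$, which means $\mathbf D\mathbf A=\mathbf 0$. This proves the last assertion.

Changing the sign of $\mathbf D$ if necessary, assume $\rho'(0)\le0$. Write $\mathbf D=\mathbf D_+-\mathbf D_-$ in terms of its positive and negative parts. Then $|\rho'(0)|\le\mathrm{Tr}[\mathbf D_+(\mathbf I-\mathbf E)]$, and
$$B(\mathbf D)=B(\mathbf D_+)+B(\mathbf D_-)+2\,\mathrm{Tr}(\mathbf D_+\mathbf E\mathbf D_-\mathbf E)\ge B(\mathbf D_+).$$

Let $\widehat{\mathbf E}$ be the compression of $\mathbf E$ to the range of $\mathbf D_+$. Denote its eigenvalues by $e^{-x_1},\dots,e^{-x_k}$, where $k\le d$ and $x_i\ge0$. Cauchy interlacing gives $|\widehat{\mathbf E}|\ge|\mathbf E|$, so $\sum_ix_i\le\rho(0)$.

Let $\delta_i$ be the diagonal entries of $\mathbf D_+$ in an eigenbasis of $\widehat{\mathbf E}$. Then
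$$\mathrm{Tr}[\mathbf D_+(\mathbf I-\mathbf E)]=\sum_i\delta_i(1-e^{-x_i}),\qquad B(\mathbf D_+)\ge\sum_i\delta_i^2(1-e^{-2x_i}).$$
The Cauchy–Schwarz inequality yields
$$\rho'(0)^2\le B(\mathbf D)\sum_i\frac{1-e^{-x_i}}{1+e^{-x_i}}=B(\mathbf D)\sum_i\tanh\frac{x_i}2.$$
Pad the $x_i$ with zeros to obtain $d$ terms. Since $\tanh$ is increasing and concave on $[0,\infty)$, the last sum is at most $d\tanh(\rho(0)/2d)$. ∎

## Appendix B: Proof of Theorem 2

**Part (a).** Take the network of Section III-C with $d=1$ and a fixed small $\epsilon$. Suppose that a sequence of channels converges to it and that each has a NE.

Let $r>0$ be the smallest rate in one of these equilibria. By (2), all prices are $O(r^{1-\alpha})$, uniformly along the sequence. If $r$ is small, the user with this rate can obtain rate $2r$ with power $O(r)$. It would gain a fixed multiple of $r^{1-\alpha}$ in utility and pay only $O(r^{2-\alpha})$. Hence $r$ is bounded away from zero. By continuity, any limit point of the equilibria is a NE of the original network, which is impossible. A neighborhood of that network therefore has no NE.

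Let $\mathbf J_A$ and $\mathbf J_B$ be the states in which user 1 is at $A$ or at $B$, with full power on the antenna heard there, and user 2 is at $C$ with full power. For the original channels, at every state near $\mathbf J_A$, the unique best response of user 1 is its strategy in $\mathbf J_B$. The same holds with $A$ and $B$ exchanged. Near both states, the unique best response of user 2 is full power at $C$.

Fix small closed neighborhoods of these three strategies. By compactness and continuity, for all sufficiently close channels, the best responses at states formed from these neighborhoods lie in the corresponding neighborhoods. User 1 therefore alternates between $A$ and $B$.

**Part (b).** We pass through the stable state problem for symmetric threshold networks, whose hardness is known (see [14]). We include the short reduction.

**Step 1)** Let $\mathbf W$ be a symmetric integer matrix, let $\theta_i\in\mathbb Z+\frac12$, and put $h_i(\mathbf x)=\theta_i-(\mathbf W\mathbf x)_i$. Call a binary vector $\mathbf x$ *stable* if, for each $i$, $x_i=1$ exactly when $h_i(\mathbf x)>0$.

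Given a 3-SAT formula with distinct variables in each clause, use one coordinate for each variable $i$ and one for each clause $c$. Let $\sigma_{ci}$ be $1$, $-1$ or $0$ when variable $i$ occurs in $c$ positively, negatively or not at all. Let $t_c(\mathbf x)$ be the number of true literals in $c$, which is a constant plus $\sum_i\sigma_{ci}x_i$. Set
$$h_c=\tfrac12-t_c(\mathbf x)-x_c,\qquad h_i=x_i-\tfrac12-\sum_c\sigma_{ci}x_c .$$
The resulting matrix $\mathbf W$ is symmetric. A vector is stable exactly when every $x_c=0$ and every $t_c\ge1$. Hence a stable vector exists if and only if the formula is satisfiable.

**Step 2)** Write $\mathbf W=\sum_Is_I\mathbf 1_I\mathbf 1_I^{\mathsf T}$, where $I$ ranges over sets of one or two coordinates, $\mathbf 1_I$ is the indicator vector, and the $s_I$ are integers. All power budgets below are one.

For each coordinate $i$, create a two-antenna user of weight one and two BSs $A_i,B_i$. BS $A_i$ hears only its first antenna, with gain $1$. BS $B_i$ hears only its second antenna, with gain $b_i$.

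For each $I$ with $s_I\ne0$, create a single-antenna user of weight $w_I$. It is heard only at a BS of its own, with gain $\gamma_I$. This BS also hears the second antenna of each user in $I$, with gain $\epsilon$.

Let $v_I$ be the function $v$ for $d=1$ and $\gamma=\gamma_I$. Since $\alpha>2$, equation (7) shows that $v''(0)$ is negative for small $\gamma$ and positive for large $\gamma$. Using two fixed values of $\gamma$, we can therefore choose $w_I>0$ with $-w_Iv_I''(0)=s_I$. Put $K=1+\sum_Iw_I$, which is polynomial in the size of the formula, and $c_i=-\sum_{I\ni i}w_Iv_I'(0)$. Let $\epsilon$ be a sufficiently small constant multiple of $1/K$. Choose $b_i$, close to $1$, so that
$$f(\log(1+b_i))-f(\log2)=\epsilon c_i+\epsilon^2\theta_i .$$

**Step 3)** In a NE, user $i$ is at $A_i$ or $B_i$. Indeed, elsewhere its rate is at most $\epsilon$, while $A_i$ offers rate $\log2$ without charge. The single-antenna users then pay nothing and use full power at their own BSs.

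If $x_j$ is the power on the second antenna of user $j$, the price on the second antenna of user $i$ is
$$-\epsilon\sum_{I\ni i}w_Iv_I'\Big(\epsilon\sum_{j\in I}x_j\Big)=\epsilon c_i+\epsilon^2(\mathbf W\mathbf x)_i+O(K\epsilon^3).$$
This price is $O(K\epsilon)$, so a best response puts full power either on the first antenna at $A_i$ or on the second antenna at $B_i$. The payoff of the second option minus that of the first is $\epsilon^2(h_i(\mathbf x)+\xi_i)$, with $|\xi_i|<1/4$.

Rounding the weights and channel entries to a sufficiently small inverse polynomial precision keeps $|\xi_i|<1/2$, and takes polynomial time. At binary vectors, $|h_i|\ge1/2$. The equilibria therefore correspond exactly to the stable vectors. ∎

## Appendix C: Proof of Theorem 3

Let $\mathcal H$ be the set of channels for which every $\mathbf H_{q,n}$ has full column rank. It is open and its complement is null. On $\mathcal H$, a user has positive rate exactly when its covariance is nonzero.

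**Step 1) Limit points.** Let $\Gamma_n(\mathbf J)\ge0$ be the increase in payoff from a best response of user $n$. By (3) and (4) with $d=T$,
$$F(\mathbf J^{t+1})-F(\mathbf J^t)\ge\Gamma_{n_t}(\mathbf J^t).$$
Thus $F(\mathbf J^t)$ converges. The iterates stay in the compact set $\{F\ge F(\mathbf J^0)\}$, on which $F$ and the prices are continuous. Taking expectations gives
$$\delta\,\mathbb E\sum_t\sum_n\Gamma_n(\mathbf J^t)\le\max F-F(\mathbf J^0)<\infty .$$
Almost surely, $\Gamma_n(\mathbf J^t)\to0$ for all $n$. Passing to the limit for each fixed deviation proves (a). We work on this event from now on.

**Step 2) A limiting handover.** Suppose that (b) fails for some $\eta$. Along a subsequence, the same user $n$ moves from $q$ to $q'\ne q$, with $\mathbf J^t\to\mathbf J$ and $\mathbf J^{t+1}\to\mathbf J'$. Both limits are equilibria, and they differ only in the strategy of user $n$. Moreover, $F(\mathbf J)=F(\mathbf J')$, and user $n$ has rate $R_n'\ge\eta$ in $\mathbf J'$.

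In (3), the payoff difference and all the brackets are nonnegative. Their sum is zero, so all of them vanish. Each convex function $\phi_m$ is therefore affine on $[0,1]$.

Fix $m\ne n$ with $R_m>0$. Put $\mathbf C=\mathbf C_{a_m,m}$, $\mathbf V=\mathbf H_{a_m,m}\mathbf S_m^{1/2}$ and $\mathbf D=\mathbf H_{a_m,n}\boldsymbol\Delta\mathbf H_{a_m,n}^H$. Since (C$_T$) is strict, (4) forces $\rho''(0)=0$. Lemma 1 gives $\mathbf D\mathbf C^{-1}\mathbf V=\mathbf 0$, and hence $(\mathbf C+\mathbf D)^{-1}\mathbf V=\mathbf C^{-1}\mathbf V$. Now $R_m=\log|\mathbf I+\mathbf V^H\mathbf C^{-1}\mathbf V|$, and
$$\mathbf C^{-1}-(\mathbf C+\mathbf V\mathbf V^H)^{-1}=\mathbf C^{-1}\mathbf V(\mathbf I+\mathbf V^H\mathbf C^{-1}\mathbf V)^{-1}\mathbf V^H\mathbf C^{-1}.$$
Neither expression changes when $\mathbf C$ is replaced by $\mathbf C+\mathbf D$, and the second is annihilated by $\mathbf D$. By (1), $\mathbf P_{m,n}(\mathbf J')=\mathbf P_{m,n}(\mathbf J)$ and $\mathrm{Tr}(\mathbf P_{m,n}\boldsymbol\Delta)=0$. Consequently,
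$$\mathrm{Tr}[\mathbf P_{m,n}(\mathbf J')\mathbf S_n']=\mathrm{Tr}[\mathbf P_{m,n}(\mathbf J)\mathbf S_n]. \tag{9}$$
This also holds when $R_m=0$, since both sides are then zero.

**Step 3) Sensitivity to one link.** Replace $\mathbf H_{q',n}$ by $\sqrt s\,\mathbf H_{q',n}$, keeping both states fixed. At $s=1$, with sums over the users $m\ne n$ served by $q'$,
$$\frac{\partial F(\mathbf J)}{\partial s}=-\sum_m\mathrm{Tr}[\mathbf P_{m,n}(\mathbf J)\mathbf S_n],$$
$$\frac{\partial F(\mathbf J')}{\partial s}=-\sum_m\mathrm{Tr}[\mathbf P_{m,n}(\mathbf J')\mathbf S_n']+f_n'(R_n')\,\mathrm{Tr}\big[\mathbf G_{q'}(\mathbf J')^{-1}\mathbf H_{q',n}\mathbf S_n'\mathbf H_{q',n}^H\big].$$
By (9) the sums are equal, and the remaining term is positive. Thus $F(\mathbf J')-F(\mathbf J)$ has a nonzero derivative with respect to the channels.

**Step 4) The exceptional channels form a null set.** Partition each user's feasible covariances according to their rank and to whether the power constraint is tight. The finitely many pieces are smooth manifolds. Fix two associations $\mathbf a,\mathbf a'$ and two products $\mathcal M,\mathcal M'$ of such pieces, on which $F$ is finite. On each product, every rate is either identically zero or everywhere positive. Hence
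$$\Phi(\mathbf H,\mathbf S,\mathbf S')=F(\mathbf S',\mathbf a';\mathbf H)-F(\mathbf S,\mathbf a;\mathbf H)$$
is $C^\infty$ on $\mathcal H\times\mathcal M\times\mathcal M'$. The set $\mathcal Z=\{\Phi=0,\ \partial_{\mathbf H}\Phi\ne0\}$ is a smooth hypersurface.

Sard's theorem [15] states that the critical values of a $C^\infty$ map between manifolds form a null set. Apply it to the projection $\mathcal Z\to\mathcal H$, and exclude its critical values for each of the finitely many choices above. The excluded set does not depend on the initial state or the order.

By Steps 2 and 3, a failure of (b) gives a point $(\mathbf H,\mathbf S,\mathbf S')$ in one of the sets $\mathcal Z$. At a NE, each nonzero covariance maximizes a payoff whose gradient equals the corresponding partial gradient of $F$. The zero covariance forms a piece by itself. The derivatives of $\Phi$ along $\mathcal M$ and $\mathcal M'$ therefore vanish at this point. The tangent space of $\mathcal Z$ then projects into the hyperplane $\ker\partial_{\mathbf H}\Phi$. Hence $\mathbf H$ is a critical value, and it has been excluded. This proves (b).

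**Step 5) Small rates.** Assume the hypothesis of (c), and suppose that there are infinitely many handovers. By (b), their new rates tend to zero. Along a subsequence, the moving user $n$ is fixed and $\mathbf J^t\to\mathbf J$. In the limit, no strategy of user $n$ has payoff above $f_n(0)$ at $\mathbf J$.

On the other hand, for small $\theta>0$, the covariance $\theta\mathbf I$ has payoff at least $f_n(c\theta)-\theta\,\mathrm{Tr}\,\boldsymbol\Pi_n$, for some $c>0$. Since $f_n'(x)\to\infty$ as $x\downarrow0$, this exceeds $f_n(0)$ when $\theta$ is small enough. The contradiction proves (c). ∎

## References

[1] M. Hong and Z.-Q. Luo, "Distributed linear precoder optimization and base station selection for an uplink heterogeneous network," arXiv:1205.0181, 2012.

[2] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

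[3] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *Proc. IEEE ISIT*, 2009.

[4] S.-J. Kim and G. B. Giannakis, "Optimal resource allocation for MIMO ad hoc cognitive radio networks," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011.

[5] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, vol. 59, no. 9, 2011.

[6] M. Hong, Q. Li, and Y.-F. Liu, "Decomposition by successive convex approximation: A unifying approach for linear transceiver design in heterogeneous networks," arXiv:1210.1507.

[7] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," arXiv:1302.0756.

[8] S. V. Hanly, "An algorithm for combined cell-site selection and power control to maximize cellular spread spectrum capacity," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

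[9] R. D. Yates and C.-Y. Huang, "Integrated power control and base station assignment," *IEEE Trans. Veh. Technol.*, vol. 44, 1995.

[10] W. Liu, R. Sun, Z.-Q. Luo, and J. Li, "Globally optimal joint uplink base station association and beamforming," arXiv:1512.04927.

[11] M. Hong, A. Garcia, J. Barrera, and S. G. Wilson, "Joint access point selection and power allocation for uplink wireless networks," arXiv:1207.4393.

[12] M. Hong and A. Garcia, "Mechanism design for base station association and resource allocation in downlink OFDMA network," arXiv:1204.6105.

[13] S. N. Diggavi and T. M. Cover, "The worst additive noise under a covariance constraint," *IEEE Trans. Inf. Theory*, vol. 47, no. 7, 2001.

[14] P. Floréen and P. Orponen, "On the computational complexity of analyzing Hopfield nets," *Complex Systems*, vol. 3, 1989.

[15] A. Sard, "The measure of the critical values of differentiable maps," *Bull. Amer. Math. Soc.*, vol. 48, 1942.
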